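# Minimax rates for polynomial exposure-response curves under a normal treatment model: even and odd degrees differ

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the product rate of doubly robust estimation can be improved for a polynomial exposure-response curve. The treatment is normal with constant variance given $d$ covariates, where $d$ is fixed, and the mean outcome is a polynomial in the treatment plus a function of the covariates. The treatment and outcome nuisance functions have Hölder smoothness $\alpha$ and $\beta$, and the covariate distribution on the unit cube is unrestricted. For the coefficient of degree $k$, put $s=(k\alpha+\beta)/d$. We show that 1) root-$n$ estimation is possible if and only if $s\ge 1/2$; 2) if $s<1/2$ and $\alpha,\beta\le1$, the minimax rate for odd $k$ is $n^{-2s/(1+2s)}$; 3) under the same conditions, the minimax rate for even $k$ is the slower $n^{-(s+\gamma)/(1+2\gamma)}$, where $\gamma=s-\min(\alpha,\beta)/d$. The upper and lower bounds match up to constants. The lower bound for even degrees hides the causal effect in confounding that is spread over about $\log n$ scales.

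## 1 Introduction

In observational studies of a continuous exposure $T$, the question is often whether its effect on an outcome $Y$ is curved after adjustment for covariates $\boldsymbol X$. In this paper we find how accurately that curvature can be estimated when the relationships between the covariates and the treatment and outcome are rough.

Antonelli & Dominici (2018) combined flexible Bayesian treatment and outcome models, contracting at rates $\eta_t$ and $\eta_y$, in a doubly robust estimator. For binary treatments they stated the contraction rate $\max(n^{-1/2},\eta_t\eta_y)$. For continuous treatments they used the pseudo-outcome of Kennedy *et al.* (2017), whose bias bound is also a product of two errors. Their continuous simulation has three further features: the treatment is conditionally normal, it does not interact with the covariates, and the curve is a cubic polynomial. We ask what can be achieved in a model with these features.

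The linear case is well studied. Mackey *et al.* (2018) showed that normal treatment noise rules out second-order orthogonal moments in the partially linear model. Jin *et al.* (2025) proved that the product rate is then minimax if all that is known about the nuisance estimates is their polynomial error rates. Smoothness allows more. Robins *et al.* (2008, 2009) obtained the rate $n^{-2s/(1+2s)}$, with $s=(\alpha+\beta)/d$, and the root-$n$ threshold $s=1/2$ for functionals such as the expected conditional covariance. Shen *et al.* (2020) established a rate of the same form for the residual variance under random design. For general dose-response curves, Bonvini & Kennedy (2022) and Zhang *et al.* (2026) gave upper bounds based on higher-order influence functions. To our knowledge, minimax rates under Hölder smoothness have not been obtained for the nonlinear coefficients.

We will show that the root-$n$ threshold for the coefficient of degree $k$ is $k\alpha+\beta=d/2$. One might then expect the known rate to hold below the threshold, with $\alpha+\beta$ replaced by $k\alpha+\beta$. For $\alpha,\beta\le1$ and unrestricted covariate distributions, this is true for odd $k$ and false for even $k$. Our main contribution is the lower bound that gives the exact rate for even $k$. The case $k=1$ recovers the familiar rate, and we do not claim it as new.

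Several of our tools come from earlier work. Differencing nearby observations is a standard device (Yatchew, 1997), and keeping only pairs that share a very small cube follows Robins *et al.* (2008). Hermite instruments are a normal-theory form of higher-order orthogonalization (Bonhomme *et al.*, 2024). Moment-matching priors were used for variance estimation by Wang *et al.* (2008). Covariate distributions that avoid the slopes of the perturbations appear in Shen *et al.* (2020) and Kennedy *et al.* (2024).

## 2 Local contrast estimator

Throughout, we observe independent copies $(Y_i,T_i,\boldsymbol X_i)$, $i=1,\dots,n$. The covariate dimension $d$ and the degree $q$ of the curve are fixed.

### 2.1 Modeling framework

We assume that

$$T=g(\boldsymbol X)+\sigma Z,\qquad Y=\sum_{j=1}^q\theta_jT^j+h(\boldsymbol X)+U, \tag{1}$$

where $Z$ is standard normal and independent of $\boldsymbol X$, and $E(U\mid T,\boldsymbol X)=0$. Under SUTVA and ignorability, the exposure-response curve is $E(Y(t))=\sum_j\theta_jt^j+Eh(\boldsymbol X)$.

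Fix $\alpha,\beta>0$ and $C_0\ge1$. Let $\mathcal P$ contain all laws of the form (1) for which:

- $\boldsymbol X$ has any distribution on $[0,1]^d$, and $\boldsymbol\theta\in\mathbb R^q$;
- $C_0^{-1}\le\sigma\le C_0$ and $E(U^2\mid T,\boldsymbol X)\le C_0$;
- $g$ and $h$ lie in the Hölder balls of radius $C_0$ and orders $\alpha$ and $\beta$.

In the ball of order $\alpha$, all derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $C_0$. Those of top order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C_0$.

Our target is $\theta_k$, where $1\le k\le q$. Define

$$s=\frac{k\alpha+\beta}{d},\qquad 
\gamma=\begin{cases}s,&k\text{ odd},\\ s-\min(\alpha,\beta)/d,&k\text{ even}.\end{cases}$$

### 2.2 Estimation of the coefficients

Define Hermite polynomials by $e^{xt-vx^2/2}=\sum_jH_j(t;v)x^j/j!$. Given a group size $m_0$, divide $[0,1]^d$ into $\lfloor(n/(2m_0))^{1/d}\rfloor^d$ equal cubes. Within each cube, form disjoint groups of $m_0$ observations in the order of their indices. This gives at least $n/(2m_0)$ groups.

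Each group that we retain supplies a treatment contrast $D$, instruments $\psi_j$, and weight vectors $\boldsymbol c_j$. Let $\hat v$ be the average of $D^2$ over the retained groups. The estimator solves the linear equations

$$\sum_{\text{retained groups}}\psi_j\sum_{i=1}^{m_0}c_{ji}\Big(Y_i-\sum_{l=1}^q\hat\theta_lT_i^l\Big)=0,\qquad j=1,\dots,q, \tag{2}$$

and is set to zero if the system is singular. There are two versions.

*Close pairs with a neighbor.* Suppose that $s<1/2$ and $\alpha,\beta\le1$. Take $m_0=3$ and split each cube into $\Gamma\asymp n^{(1-2s)/(1+2\gamma)}$ equal subcubes. Retain a group if its first two members share a subcube. With $D=T_1-T_2$ and $\bar T=(T_1+T_2)/2$, use:

| Case | $\psi_j$ | $\boldsymbol c_j$ |
|---|---|---|
| $j$ odd | $H_j(D;\hat v)$ | $(1,-1,0)$ |
| $j$ even, $\alpha\le\beta$ | $H_{j-1}(D;\hat v)(\bar T-T_3)$ | $(1,-1,0)$ |
| $j$ even, $\alpha>\beta$ | $H_j(D;\hat v)$ | $(1,1,-2)$ |

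*Polynomial contrasts.* Suppose that $s\ge1/2$. Let $D_0$ be the dimension of the space of polynomials in $\boldsymbol X$ of degree less than $\max(\alpha,\beta)$. Take $m_0=(q+3)D_0$ and retain every group. Within a group, let $\boldsymbol P$ be the hat matrix for regression on these polynomials. Choose $i$ to minimize $P_{ii}$, and let $\boldsymbol c$ be the $i$th column of $\boldsymbol I-\boldsymbol P$ scaled to unit length. Use $D=\boldsymbol c^\top\boldsymbol T$, $\psi_j=H_j(D;\hat v)$ and $\boldsymbol c_j=\boldsymbol c$.

Neither version requires knowledge of $\sigma$ or of the covariate distribution.

## 3 Minimax rate for the exposure-response coefficients

### 3.1 Main result

Let

$$\epsilon_n=\begin{cases}n^{-1/2},&s\ge1/2,\\ n^{-(s+\gamma)/(1+2\gamma)},&s<1/2.\end{cases}$$

**Theorem 1:** For all $\alpha,\beta>0$ and $\zeta\in(0,1/2]$, there is a $c>0$ such that, for all large $n$,

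$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P\big(|\hat\theta-\theta_k|\ge c\,\epsilon_n\big)\ge\tfrac14 .$$

This remains true if $\sigma=1$, $U$ is an independent standard normal, all other coefficients are zero, and $\boldsymbol X$ is uniform on a certain known set $\mathcal X_n$ of volume at least $1-\zeta$.

**Theorem 2:** Assume that $s\ge1/2$ or that $\alpha,\beta\le1$. Then the estimator of Section 2.2 satisfies $\hat\theta_k-\theta_k=O_P(\epsilon_n)$ uniformly over $\mathcal P$.

The proofs are in Appendices A and B. The exponent $(s+\gamma)/(1+2\gamma)$ is less than $1/2$ when $s<1/2$. Hence, for all $\alpha,\beta>0$, uniform root-$n$ estimation over $\mathcal P$ is possible exactly when $k\alpha+\beta\ge d/2$. Below this threshold the exponent is strictly increasing in $\gamma$. Every even coefficient therefore loses a power of $n$ relative to the formula $n^{-2s/(1+2s)}$.

### 3.2 Comparison with the product rate

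The optimal nuisance rates over these Hölder balls are $\eta_t=n^{-\alpha/(2\alpha+d)}$ and $\eta_y=n^{-\beta/(2\beta+d)}$ (Stone, 1982). Their product reaches $n^{-1/2}$ only if $\alpha\beta\ge d^2/4$. The exponent of $\epsilon_n$ is at least $\min(s,1/2)$, and $s$ exceeds the exponent of $\eta_t\eta_y$. Wherever Theorem 2 applies, it therefore improves on a product slower than $n^{-1/2}$ by a power of $n$. Theorem 1 shows that no further improvement is possible.

For example, $\alpha=\beta=1/2$ and $d=5$ give:

| Product rate | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_k$, $k\ge4$ |
|---|---|---|---|---|
| $n^{-1/6}$ | $n^{-2/7}$ | $n^{-5/14}$ | $n^{-4/9}$ | $n^{-1/2}$ |

The formula for odd degrees would give $n^{-3/8}$ for $\theta_2$, which no estimator attains.

When $d=1$, the laws in Theorem 1 have the additive form used by Antonelli & Dominici (2018). The lower bound with $d=1$ thus applies to their model with Hölder components and any number of additional irrelevant covariates.

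## 4 Illustration of why even degrees are harder

This section gives intuition only. For a close pair, $Y_1-Y_2$ nearly removes $h$, and $H_k(T_1-T_2;2\sigma^2)$ has mean $(g(\boldsymbol X_1)-g(\boldsymbol X_2))^k$. The bias of their product has $k+1$ factors, all on the scale of the pair. For even $k$, however, the product changes sign when the two observations are exchanged, so it cannot estimate $\theta_k$. A third observation breaks the symmetry. It is typically much farther away, and one factor of the bias grows accordingly.

The lower bound uses the same parity. For two numbers with sum $z$,

$$z_1^3+z_2^3=\tfrac32z(z_1^2+z_2^2)-\tfrac12z^3 .$$

Every term on the right contains $z$. A power sum of two numbers is divisible by their sum only when its degree is odd, and the effect $\theta_kT^k$ acts like a cumulant of degree $k+1$. For even $k$ it can therefore be imitated by confounding in which one factor varies on a coarse scale, where smoothness permits a larger amplitude. A second identity moves that factor to successively coarser scales, until the lower bound meets the bias of the estimator.

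## 5 Discussion

We have found the root-$n$ threshold for every coefficient in model (1), and the exact rate below it when $\alpha,\beta\le1$. Three restrictions should be kept in mind. First, when $s<1/2$ and $\max(\alpha,\beta)>1$ we prove only the lower bound. Second, the least favorable covariate density depends on $n$ and vanishes on a small set, so we do not settle the rate for an exactly uniform design. Third, the upper bound is for fixed $d$ and known smoothness. Extending it to sparse additive models of growing dimension would require a different way of forming contrasts.

## Appendix A: Proof of the lower bound

Take $\sigma=1$, $U\sim N(0,1)$ independent of $(T,\boldsymbol X)$, and $\theta_j=0$ for $j\ne k$.

If $s\ge1/2$, take $g=h=0$ and compare $\theta_k=0$ with $\theta_k=cn^{-1/2}$. The Kullback–Leibler divergence is $c^2E(Z^{2k})/2$, so the two-point argument gives the result.

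Assume from now on that $s<1/2$. We construct two priors on $(g,h)$, one used with $\theta_k=0$ and the other with $\theta_k=\vartheta$, that give nearly the same distribution of the data. Constants $C$ do not depend on $n$ or on the small constant $c\le1$ below.

### A.1 Scales and covariate distribution

Put $S=k\alpha+\beta$, $\mu=\min(\alpha,\beta)$ and $G=d\gamma$. Thus $G=S$ for odd $k$ and $G=S-\mu$ for even $k$. Let $\ell$ and $L$ be the smallest integers with

$$2^{d\ell}\ge n,\qquad \Gamma:=2^{6dL}\ge n^{(1-2s)/(1+2\gamma)} .$$

Set $\vartheta=c\,2^{-\ell S-6LG}$. Then

$$\vartheta\asymp c\,\epsilon_n,\qquad n\vartheta^2/\Gamma\le c^2. \tag{3}$$

A *$t$-cube* is a dyadic cube of side $2^{-\ell-t}$. We use the levels

$$u_l=3l\quad(1\le l\le L),\qquad v_l=6L-2l\quad(0\le l\le L-1),$$

and call the $v_0$-cubes *leaves*. Give the levels $t=u_l$ and $t=v_l$ the weight $\omega_t=2^{-l/6}$, except that $\omega_{u_L}=1$. For every $r>0$, the sum $\sum_t\omega_t^r$ is bounded uniformly in $n$.

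The *core* of a $t$-cube consists of its points at distance at least $\kappa\omega_t2^{-\ell-t}$ from its boundary. Let $\mathcal X_n$ be the set of points that lie in a core at every level in use. Its complement has volume at most $2d\kappa\sum_t\omega_t$, which is at most $\zeta$ for a small constant $\kappa$. Let $\boldsymbol X$ be uniform on $\mathcal X_n$. Its density is at most 2.

For each $t$-cube $W$, choose a smooth function $0\le\chi_W\le1$ that is supported inside $W$ and equals 1 on the core, with derivatives of order $j$ bounded by $C(\kappa\omega_t2^{-\ell-t})^{-j}$. Define

$$A_t=c_1(\omega_t^22^{-\ell-t})^\alpha,\qquad B_t=c_1(\omega_t^22^{-\ell-t})^\beta .$$

A *layer* at level $t$ is a pair of functions

$$\Big(A_t\sum_W\xi_{W,1}\chi_W,\ B_t\sum_W\xi_{W,2}\chi_W\Big),\qquad |\xi_{W,1}|,|\xi_{W,2}|\le1 .$$

Their Hölder norms are at most $Cc_1\omega_t^\alpha$ and $Cc_1\omega_t^\beta$. Each pair $(g,h)$ below is a sum of layers, and the number of layers at any level is bounded in terms of $k$. A small constant $c_1$ therefore places $g$ and $h$ in the required balls.

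Moreover, $|g|,|h|,\vartheta\le\eta$, where $\eta=Cn^{-\mu/d}$. Fix $N_0$ such that $\eta^{N_0}\le n^{-2}$ for large $n$, and put $N=2kN_0$. For formal power series, $\equiv$ will mean equality of all coefficients of total degree at most $N$.

### A.2 An identity across scales

Condition on the covariates, and consider one 0-cube containing $m$ observations. Call it *irregular* if any of the following holds, and *regular* otherwise:

1. Two of its observations share a leaf.
2. Three share a $u_L$-cube.
3. For some $1\le l<L$, two share a $v_l$-cube and a third lies in their $u_l$-cube.

Attach formal variables $z_i=(x_i,y_i)$ to the observations, and let $z(W)=\sum_{\boldsymbol X_i\in W}z_i$. Put $F(x,y)=x^ky$, and let $F_j(z,z')$ be the coefficient of $\lambda^j$ in $F(\lambda z+z')$. Writing $W^u$ for the $u$-cube containing $W$, define

$$Q(v)=\sum_{v\text{-cubes }W}F(z(W)),\qquad Q_j(u,v)=\sum_{v\text{-cubes }W}F_j\big(z(W^u),z(W)\big).$$

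For odd $k$, let $R=Q(v_0)$. For even $k$, let

$$\begin{aligned}R={}&2^{-k}Q(u_L)-\sum_{j=2}^k(-\tfrac12)^jQ_j(u_L,v_0)\\&+\tfrac12Q_1(u_L,v_{L-1})+\tfrac12\sum_{l=1}^{L-1}\big[Q_1(u_l,v_{l-1})-Q_1(u_l,v_l)\big].\end{aligned} \tag{4}$$

**Lemma 1:** On a regular cube, $R=\sum_iF(z_i)$. On every cube, the coefficients of $R$ are bounded by a constant depending only on $k$.

*Proof:* Both claims are immediate for odd $k$. For even $k$, the function $F$ is odd. If $W$ contains at most two observations and $z=z(W)$, then

$$\sum_{\boldsymbol X_i\in W}\big[F(2z_i-z)+F(z)\big]=2F(z).$$

Indeed, with two observations the terms $F(z_1-z_2)$ and $F(z_2-z_1)$ cancel, and the other cases are immediate. Now expand

$$F(2z_i-z)=\sum_{j=0}^{k+1}(-1)^j2^{k+1-j}F_j(z,z_i),$$

whose last term is $-F(z)$. On a regular cube each leaf has at most one observation, and $F_j(z,0)=0$ for $j\le k$. Summing over $u_L$-cubes therefore gives

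$$\sum_iF(z_i)=2^{-k}Q(u_L)-\sum_{j=1}^k(-\tfrac12)^jQ_j(u_L,v_0). \tag{5}$$

Next, a $v_l$-cube $W$ contributes to $Q_1(u,v_{l-1})-Q_1(u,v_l)$ only if it contains at least two observations. By regularity, $W^{u_l}$ then contains no other observation, so $z(W^{u_l})=z(W^{u_L})$. We may thus replace $u_l$ by $u_L$ in each bracket of (4). The second line of (4) telescopes to $\frac12Q_1(u_L,v_0)$, and (5) proves the first claim.

For the second claim, only the sum over $l$ needs attention. Expand $Q_1(u,v)$ multilinearly over tuples $(i_0,\dots,i_k)$. A tuple appears when $i_1,\dots,i_k$ share a $v$-cube and $i_0$ lies in their $u$-cube. It contributes to the $l$th bracket only if $i_1,\dots,i_k$ share a $v_l$-cube but not a $v_{l-1}$-cube. This happens for at most one $l$, and each monomial arises from at most $(k+1)!$ tuples. $\square$

For $1\le j\le k$, the polynomial $F_j$ has two terms. Hence $R$ is a linear combination, with bounded coefficients that do not depend on the covariates, of *blocks* of two kinds:

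- $Q(t)$, whose *capacity* we define as $A_t^kB_t$;
- $\sum_{v\text{-cubes }W}M(z(W^u))M'(z(W))$, where $M$ and $M'$ are nonconstant monomials with $MM'=F$, whose capacity we define as $M(A_u,B_u)M'(A_v,B_v)$.

Each level occurs in a bounded number of blocks.

**Lemma 2:** Every block of $R$ has capacity at least $c_1^{k+1}2^{-2S}\,2^{-\ell S-6LG}$.

*Proof:* Write the capacity as $c_1^{k+1}2^{-\ell S-e}$. We must show that $e\le6LG+2S$. For odd $k$, $e=6LS=6LG$.

For even $k$ we have $S\ge3\mu$. The block $Q(u_L)$ has $e=3LS\le6LG$. For a two-level block with $M=x^iy^{i'}$, put $\rho=i\alpha+i'\beta$ and $t^*=t+2\log_2(1/\omega_t)$. Then

$$e=\rho u^*+(S-\rho)v^*.$$

In $Q_j(u_L,v_0)$ with $j\ge2$, we have $\rho\ge2\mu$, so $e=6LS-3L\rho\le6LG$.

In a $Q_1$ block with $u=u_l$, we have $\rho\ge\mu$, $u^*\le10l/3$ and $u^*\le v^*\le6L-5(l-1)/3$. Therefore

$$e\le\mu u^*+(S-\mu)v^*\le6LG+\tfrac53G+\tfrac53l(3\mu-S)\le6LG+2S.\qquad\square$$

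### A.3 The two priors

Let $\mathbb G$ consist of $N+1$ equally spaced points from $-1$ to $1$. For $r=2,3$, let $\Lambda_r$ be the log moment generating function of the uniform distribution on $\mathbb G^r$. It has no linear term.

The map from weights on $\mathbb G^r$ to the moments with every exponent at most $N$ is an invertible tensor Vandermonde matrix. Small changes to the uniform moments therefore preserve positivity of the weights. It follows that there is a constant $c_0>0$ with the following property. For any nonconstant monomial $M$ of degree at most $N$ and any $|\tau|\le c_0$, some distribution on $\mathbb G^r$ has log moment generating function $\equiv\Lambda_r+\tau M$. We refer to this distribution by that series.

We now attach random layers to each block. For $Q(t)$, use one layer at level $t$, with coefficients drawn independently across cubes from $\Lambda_2+\tau F$.

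For a two-level block, proceed as follows:

1. Each $u$-cube independently draws $(\xi_1,\xi_2,\xi_3)$ from $\Lambda_3(x,y,w)+\tau M(x,y)w$. The first two coordinates give a layer at level $u$.
2. Given this draw, each $v$-cube inside it independently draws a pair from $\Lambda_2+c_0\xi_3M'$. These pairs give a layer at level $v$.

Write $z^t(W)$ for $z(W)$ with its two coordinates multiplied by $A_t$ and $B_t$. Fix a $u$-cube $V$, and put $w=c_0\sum_{W\subset V}M'(z^v(W))$. Integrating out step 2 and then step 1 shows that the values of the summed layers at the observations in $V$ have log moment generating function

$$\equiv\ \sum_{W\subset V}\Lambda_2(z^v(W))+\Lambda_3(z^u(V),w)+\tau M(z^u(V))\,w .$$

Substituting $w$ respects $\equiv$ because $w$ has no constant term. Thus moving $\tau$ away from zero adds the block, multiplied by $\tau c_0$ times its capacity, and changes nothing else up to degree $N$. The same holds for $Q(t)$ without the factor $c_0$.

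Draw the layers independently for different blocks, and call their sum the *block field*. Let $\Phi$ be the moment generating function of its values at the observations when every $\tau$ is zero. By Lemma 2, for small $c$ we can choose the values $|\tau|\le c_0$ so that this function becomes $\equiv\Phi e^{\vartheta R}$.

Write $A=A_{v_0}$, $B=B_{v_0}$ and $\Theta(x,y)=\exp\Lambda_2(Ax,By)$.

**Prior 0.** Set $\theta_k=0$. Let $(g,h)$ be the block field with the chosen values of $\tau$, plus an independent leaf layer whose coefficients are independent and uniform on $\mathbb G^2$. The values of $(g,h)$ at the observations are centered, with moment generating function

$$\equiv\ \Phi\,e^{\vartheta R}\prod_{\text{leaves }W}\Theta(z(W)). \tag{6}$$

The other prior needs a corrected leaf layer. Define the formal series

$$\Psi_\delta(x,y)=E\exp\big\{\vartheta y\big[(x+\delta+Z)^k-x^k\big]\big\},$$

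where the expectation is taken coefficient by coefficient.

**Lemma 3:** For large $n$ and every $|\delta|\le1$, there is a distribution $\pi_\delta$ on $\mathbb G^2$ such that

$$\sum_{\xi}\pi_\delta(\xi)\,e^{A\xi_1x+B\xi_2y}\,\Psi_{\delta+A\xi_1}(x,y)\equiv\Theta(x,y). \tag{7}$$

Up to degree $N$, the coefficients of $\sum_\xi\pi_\delta(\xi)e^{A\xi_1x+B\xi_2y}$ differ from those of $\Theta$ by at most $C\vartheta$.

*Proof:* Apart from its constant term 1, the series $\Psi_{\delta+A\xi_1}$ contains only monomials $x^iy^l$ with $l\ge1$ and $i\le(k-1)l$. Their coefficients are $O(\vartheta^l)$. After replacing $(x,y)$ by $(x/A,y/B)$, these coefficients are $O\big((\vartheta/(A^{k-1}B))^l\big)$. Since $G\ge S-\alpha$,

$$\vartheta/(A^{k-1}B)\le C2^{-\ell\alpha}\to0 .$$

Equate the coefficients with $0\le i,l\le N$ in the rescaled form of (7). The resulting square linear system converges, uniformly in $\delta$, to the Vandermonde system whose solution is the uniform distribution. Its solution is therefore positive for large $n$, and the equation for the constant term makes it sum to one. The last claim follows from (7), because the coefficients of $\Psi-1$ are $O(\vartheta)$. $\square$

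**Prior 1.** Set $\theta_k=\vartheta$, and draw the block field with every $\tau$ equal to zero. Within $\mathcal X_n$, it takes a constant value $(\delta,b)$ on each leaf. Add a leaf layer whose coefficients are drawn conditionally independently from $\pi_\delta$. For leaves that miss $\mathcal X_n$, use $\delta=0$.

Neither prior depends on the observed covariates. Given the covariates, the data in different 0-cubes are independent under both priors.

### A.4 Distance between the mixtures

Let $p_0$ and $p_1$ be the conditional densities of the pairs $(T_i,Y_i)$ in a 0-cube with $m$ observations. Write $\mathsf H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$.

**Lemma 4:** We have $\mathsf H^2(p_0,p_1)\le Ce^{3m}\big(n^{-2}+\vartheta^2\,1\{\text{the cube is irregular}\}\big)$.

*Proof:* Let $\varphi$ be the standard normal density on $\mathbb R^{2m}$.

*Regular cubes.* The expectations of products of standard Hermite polynomials in the data are determined by the formal series

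$$E\prod_i\exp\big(x_iT_i+y_iY_i-x_i^2/2-y_i^2/2\big).$$

Under prior 0 this series is (6). Under prior 1, an observation with $g(\boldsymbol X_i)=g_i$ and $h(\boldsymbol X_i)=h_i$ contributes

$$e^{xg_i+yh_i}E\,e^{\vartheta y(x+g_i+Z)^k}=e^{xg_i+yh_i}\,e^{\vartheta F(x,y)}\,\Psi_{g_i}(x,y).$$

Here we used $E[e^{xZ-x^2/2}P(Z)]=EP(Z+x)$ for polynomials $P$. The observations lie in different leaves, so (7) shows that the series under prior 1 is

$$\equiv\ \Phi\,e^{\vartheta\sum_iF(z_i)}\prod_i\Theta(z_i).$$

By Lemma 1 this agrees with (6). Hence $p_0$ and $p_1$ have the same moments up to degree $N$.

To turn this into a distance, fix the values $g_i,h_i$. For $\lambda\in[0,1]$, let $f_\lambda$ be the density of the data when $(g_i,h_i,\theta_k)$ are all multiplied by $\lambda$. At a point $\boldsymbol w\in\mathbb R^{2m}$, the function $\log f_\lambda$ is quadratic in $\lambda$. Its first two derivatives are polynomials in $\boldsymbol w$ of degree at most $2k$, bounded by $Cm\eta(1+|\boldsymbol w|)^{2k}$ and $Cm\eta^2(1+|\boldsymbol w|)^{2k}$. Consequently $\partial_\lambda^jf_\lambda/f_\lambda$ is a polynomial of degree at most $2kj$, bounded by $C(m\eta)^j(1+|\boldsymbol w|)^{2kj}$.

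Each fixed moment of $|\boldsymbol w|$ under $f_\lambda$ is at most $Cm^C$. Apply Taylor's formula at $\lambda=0$ with integral remainder of order $N_0$, and average over each prior. This gives

$$p_1-p_0=\varphi P+r,\qquad \deg P\le N,\qquad \int(1+|\boldsymbol w|)^N|r|\le Cm^C\eta^{N_0}.$$

Integrate this identity against the Hermite polynomials of degree at most $N$. The left side gives zero, so each Hermite coefficient of $P$ is at most $Cm^C\eta^{N_0}$ in absolute value. There are at most $(2m+1)^N$ of them. Thus

$$\mathsf H^2(p_0,p_1)\le\|p_1-p_0\|_1\le Cm^Cn^{-2}\le Ce^{3m}n^{-2}.$$

*Arbitrary cubes.* Let $\tilde p_1$ be the density obtained by drawing $(g,h)$ from prior 1 but setting $\theta_k=0$. The Kullback–Leibler divergence for a normal shift gives $\mathsf H^2(p_1,\tilde p_1)\le Cm\vartheta^2$.

Both $p_0$ and $\tilde p_1$ are location mixtures of $\varphi$. Let $\Delta_\nu$ be the difference between the moments of their mixing distributions at the multi-index $\nu$.

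If $|\nu|\le N$, then $|\Delta_\nu|\le C\vartheta$. Indeed, both moment generating functions are within $C\vartheta$, coefficient by coefficient, of $\Phi\prod_W\Theta(z(W))$. For prior 0 this follows from (6) and Lemma 1, and for prior 1 it follows from Lemma 3. The constant does not depend on $m$, because such a coefficient involves at most $N$ observations. If $|\nu|>N$, then $|\Delta_\nu|\le2\eta^{|\nu|}\le2n^{-2}$.

The mixing distribution of $p_0$ is centered, so Jensen's inequality gives $p_0\ge e^{-m\eta^2}\varphi$. By Parseval's identity for Hermite polynomials,

$$\mathsf H^2(p_0,\tilde p_1)\le e^m\int\frac{(\tilde p_1-p_0)^2}{\varphi}=e^m\sum_\nu\frac{\Delta_\nu^2}{\nu!}\le Ce^{3m}(\vartheta^2+n^{-4}).$$

The triangle inequality completes the proof. $\square$

It remains to average over the covariates. A $t$-cube has probability at most $2n^{-1}2^{-dt}$. Since $2u_L=6L$ and $u_l+v_l=6L+l$, the expected number of pairs and triples that cause irregularity is at most

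$$\frac{2n}{\Gamma}+\frac{4n}{\Gamma}+\frac{4n}{\Gamma}\sum_{l\ge1}2^{-dl}\le\frac{10n}{\Gamma}.$$

Given the locations of any such pair or triple, the number of other observations in its 0-cube is binomial with mean at most 2. Hence $e^{3m}$ has bounded conditional expectation, as it does unconditionally. There are at most $2^dn$ cubes of level zero.

Squared Hellinger distance is subadditive over products. By Lemma 4 and (3), the squared distance between the two laws of the full sample is therefore at most

$$C/n+Cn\vartheta^2/\Gamma\le C/n+Cc^2 .$$

For small $c$ and large $n$, their total variation distance is at most $1/2$. Every estimator then has error at least $\vartheta/2$ with probability at least $1/4$ under one of the two priors, and hence under some law in its support. By (3), this proves Theorem 1. $\square$

## Appendix B: Proof of the upper bound

All bounds below are uniform over $\mathcal P$. Put $\Gamma=1$ for the polynomial contrasts. Define

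$$a=(n\Gamma)^{-\alpha/d},\quad \bar a=n^{-\alpha/d},\quad b=(n\Gamma)^{-\beta/d},\quad \bar b=n^{-\beta/d},\quad \nu=(\Gamma/n)^{1/2},$$

and

$$r_j=\begin{cases}a^jb,&j\text{ odd},\\ a^{j-1}\bar a\,b,&j\text{ even},\ \alpha\le\beta,\\ a^j\bar b,&j\text{ even},\ \alpha>\beta.\end{cases}$$

Then $r_{j+1}\le\bar a\,r_j$ and $r_k=n^{-s}\Gamma^{-\gamma}$. The choice of $\Gamma$ gives $r_k+\nu\asymp\epsilon_n$.

### B.1 Reduction to bounds on expectations

Given which cube contains each observation, the triples are retained independently. Each is retained with probability at least $1/\Gamma$, by the Cauchy–Schwarz inequality. Since $n/\Gamma\to\infty$, both versions of the estimator use at least $n/(4m_0\Gamma)$ groups with probability tending to one. Condition on covariates for which this holds.

In each retained group $D\sim N(\Delta,w)$ with $|\Delta|\le Ca$. Here $w=2\sigma^2$ for close pairs and $w=\sigma^2$ for polynomial contrasts. In the latter case the bound on $\Delta$ holds because $\boldsymbol c$ annihilates the Taylor polynomial of $g$. Therefore $\bar v=E\hat v$ satisfies

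$$|\bar v-w|\le Ca^2,\qquad \hat v-\bar v=O_P(\nu).$$

After averaging over groups, (2) reads $\hat{\boldsymbol M}(\hat{\boldsymbol\theta}-\boldsymbol\theta)=\hat{\boldsymbol S}$. The entries $\hat M_{jl}$ and $\hat S_j$ are the averages of

$$\psi_j\sum_ic_{ji}T_i^l\qquad\text{and}\qquad \psi_j\sum_ic_{ji}\big(h(\boldsymbol X_i)+U_i\big).$$

Let $\boldsymbol M$ and $\boldsymbol S$ be their expectations with $\hat v$ replaced by $\bar v$. The entries are polynomials in $\hat v$ whose coefficients are averages of independent variables with bounded second moments. Hence

$$\hat{\boldsymbol M}=\boldsymbol M+O_P(\nu),\qquad \hat{\boldsymbol S}=\boldsymbol S+O_P(\nu),\qquad |M_{jl}|\le C .$$

We show below that, for large $n$,

$$|S_j|\le Cr_j,\qquad M_{jj}\ge1/C,\qquad |M_{jl}|\le Cr_j/r_l\quad(l<j). \tag{8}$$

These bounds suffice. Since $r_{j+1}/r_j\to0$, the matrix $\boldsymbol M$ is upper triangular up to $o(1)$ and has a bounded inverse. Thus $\hat{\boldsymbol M}$ is invertible with probability tending to one, and

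$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\boldsymbol M^{-1}\boldsymbol S+O_P(\nu).$$

The rescaled matrix $(M_{jl}r_l/r_j)$ is bounded, has the same diagonal, and is lower triangular up to $o(1)$. It too has a bounded inverse. Applying that inverse to the bounded vector $(S_j/r_j)$ gives $(\boldsymbol M^{-1}\boldsymbol S)_k=O(r_k)$, as required.

### B.2 Verification of (8)

Let $V$ be jointly normal with $D$, with bounded mean and variance, and put $\varrho=\operatorname{Cov}(D,V)$. Then

$$E\big[e^{xD-\bar vx^2/2}V^l\big]=e^{x\Delta-(\bar v-w)x^2/2}\,E(V+\varrho x)^l .$$

The coefficient of $x^i$ in the exponential on the right is $O(a^i)$. It follows that

$$E\big[H_j(D;\bar v)V^l\big]=\begin{cases}O(a^{j-l}),&0\le l<j,\\ j!\,\varrho^j+O(a),&l=j.\end{cases} \tag{9}$$

*Polynomial contrasts.* We have $\sum_ic_ih(\boldsymbol X_i)=O(b)$, so (9) gives $S_j=O(a^jb)$. Taking $V=T_i$ gives $M_{jl}=O(a^{j-l})$ for $l<j$. It also shows that $M_{jj}$ is the average of $j!\sigma^{2j}\sum_ic_i^{j+1}$, up to $O(a)$.

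The chosen leverage $\lambda=P_{ii}$ is at most $D_0/m_0=1/(q+3)$. One entry of $\boldsymbol c$ equals $(1-\lambda)^{1/2}$, and the squares of the others sum to $\lambda$. Hence

$$\sum_ic_i^{j+1}\ge(1-\lambda)^{(j+1)/2}-\lambda\ge\tfrac12,$$

which proves (8).

*Close pairs with a neighbor.* The variable $D$ is independent of $(\bar T,T_3)$, and $E(\bar T-T_3)=O(\bar a)$. The contrasts $(1,-1,0)$ and $(1,1,-2)$ of $h$ are $O(b)$ and $O(\bar b)$. With (9), these facts give $|S_j|\le Cr_j$.

For $\boldsymbol M$, use (9) with $V=D$ and the expansions

$$T_1^l\mp T_2^l=\sum_{i\text{ odd (resp. even)}}\binom li2^{1-i}D^i\bar T^{\,l-i}.$$

In each case below, $l<j$.

1. Suppose that $j$ is odd. If $i$ is the largest odd integer not exceeding $l$, then $|M_{jl}|\le Ca^{j-i}=Cr_j/r_i\le Cr_j/r_l$. Also $M_{jj}=2\,j!\,\sigma^{2j}+o(1)$.

2. Suppose that $j$ is even and $\alpha\le\beta$. For even $l$, we have $|M_{jl}|\le Ca^{j-l}=Cr_j/r_l$. For odd $l$, the term $i=l$ carries the factor $E(\bar T-T_3)$, so
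$$|M_{jl}|\le C\big(a^{j-1-l}\bar a+a^{j+1-l}\big)\le Cr_j/r_l .$$
Since $E[(\bar T-T_3)\bar T]=\sigma^2/2+O(\bar a)$, we obtain $M_{jj}=j!\,\sigma^{2j}+o(1)$.

3. Suppose that $j$ is even and $\alpha>\beta$. The term $-2T_3^l$ contributes $O(a^j)$. If $l\ge2$ and $i$ is the largest even integer not exceeding $l$, then $|M_{jl}|\le Ca^{j-i}=Cr_j/r_i\le Cr_j/r_l$. If $l=1$, then $|M_{j1}|\le Ca^j\le Cr_j/r_1$. Finally, $M_{jj}=2\,j!\,\sigma^{2j}+o(1)$.

This establishes (8) and proves Theorem 2. $\square$
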